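# Enumerate First, Approximate Later: The Runtime of Simple MOEAs on LargeFront

Claude

*Autonomous unpublished manuscript*

## Abstract

The LargeFront benchmark separates popular multi-objective evolutionary algorithms (MOEAs) from simple ones. The former compute an additive $\varepsilon$-approximation of its Pareto front with $O(n^2\log n)$ fitness evaluations, whereas the GSEMO needs $2^{\Omega(n^{1/4})}$. This lower bound is far below the front size $\Theta(n2^{n/2})$. We ask how much of the front a simple MOEA computes before it has an approximation.

For the SEMO, the answer is all of it. With high probability, its first $\varepsilon$-approximation is the complete Pareto front, reached after $(\frac14+o(1))\,n^22^{n/2}\ln n$ evaluations. The GSEMO first collects at least $2^{0.49n}$ points, and its runtime is $O(n^22^{n/2})$. For coarser approximations, we determine the logarithm of both runtimes up to constant factors and find that both algorithms can be exponentially slower than uniform random sampling.

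## 1 Introduction

The SEMO [LTZ04] and the GSEMO [Gie03] are the usual baselines in the runtime analysis of MOEAs. They keep one individual for every non-dominated objective vector they have seen. To exhibit the cost of this rule, Horoba and Neumann [HN09] designed the benchmark $\mathrm{LF}'_\varepsilon$, whose Pareto front has exponential size. They showed that the GSEMO needs $2^{\Omega(n^{1/4})}$ evaluations to approximate it.

Li, Zhang, Zheng, and Doerr [LZZD25] proved that $O(n^2\log n)$ expected evaluations suffice for the NSGA-II with current crowding distance, the NSGA-III, the SMS-EMOA, and the SPEA2. Tu, Zheng, and Doerr [TZD26] obtained smaller bounds for the MOEA/D, conditional on an event of probability $1-o(1)$.

The other side of this comparison is much less understood. To our knowledge, the bound of [HN09] has not been improved. It leaves open whether a simple MOEA gets its approximation early, having seen a negligible part of the front, or only near the end of a complete enumeration. Tight lower bounds for the (G)SEMO are known on fronts of linear size, where one shows that the population becomes large before it reaches the ends of the front [DKO25]. We follow the same plan, but here both events are large deviations of an exponentially growing population.

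**Our contributions:** We prove that the following statements hold with high probability.

- The SEMO obtains its first additive $\varepsilon$-approximation in the very iteration in which it completes the Pareto front. This takes $(\frac14+o(1))\,n^22^{n/2}\ln n$ evaluations (Theorem 9), a factor $\Omega(n^2\log n)$ more than random sampling needs in expectation.
- The runtime of the GSEMO lies between $2^{0.49n}$ and $O(n^22^{n/2})$ (Theorem 15). The lower bound also applies to its population size.
- For $d=\omega(\sqrt n)$, both algorithms need $2^{\Theta(d)}$ evaluations to reach additive error $(n/2-2d+1)\varepsilon$. Random sampling needs at most $n^22^{8d^2/n}$ in expectation (Theorem 16).

The proofs view the population as a first-passage percolation cluster. We use a covering theorem of Fill and Pemantle [FP93], and we adapt Martinsson's method of uncontested particles [Mar16, Mar18] to multi-bit steps and age-dependent reproduction.

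Section 2 fixes the setting. Section 3 gives growth results common to both algorithms, Section 4 derives the runtimes, and Section 5 discusses what remains open.

## 2 Preliminaries

We write $[a..b]$ for the integers from $a$ to $b$. *With high probability* (w.h.p.) means with probability $1-o(1)$. Throughout, $n$ is even and sufficiently large, and $m=n/2$.

### 2.1 Additive $\varepsilon$-Approximation

We maximize $f:\{0,1\}^n\to\mathbb R^2$. The *Pareto front* $F^*$ consists of the objective vectors that are maximal in the componentwise order.

**Definition 1** ([LTDZ02]). *A set $P$ is an additive $\alpha$-approximation if for each $x\in\{0,1\}^n$ some $\tilde x\in P$ satisfies $f_i(\tilde x)+\alpha\ge f_i(x)$ for $i=1,2$.*

### 2.2 The LargeFront Benchmark

Split $x$ into its prefix $x'$ and its suffix $x''$, both of length $m$. The *level* of $x$ is the number of ones in $x'$. With $s=\lceil\sqrt n\rceil$, the levels in $[s..m-s]$ are *inner* and the others are *outer*.

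**Definition 2** ([HN09]). *Let $x$ have level $k$, and let $B$ be the integer with binary representation $x''$. Then*
$$\mathrm{LF}'_\varepsilon(x)=\begin{cases}\varepsilon\,\big(2k+2^{-m}B,\ n-2k+2^{-m}(2^m-1-B)\big)&\text{if $k$ is inner,}\\ \varepsilon\,(2k,\ n-2k)&\text{if $k$ is outer.}\end{cases}$$

**Lemma 3** ([HN09]). *All search points are Pareto optimal. An inner level carries $2^m$ objective vectors, one per suffix, and an outer level carries one. A set is an additive $\varepsilon$-approximation exactly when it meets every level.*

In particular, $|F^*|=(1-o(1))\,m2^m$. Unless another accuracy is named, the *runtime* is the number of evaluations until the population is an additive $\varepsilon$-approximation.

**Theorem 4** ([HN09]). *W.h.p., the runtime of the GSEMO on $\mathrm{LF}'_\varepsilon$ is $2^{\Omega(n^{1/4})}$.*

### 2.3 The Algorithms

The (G)SEMO starts with one uniformly random individual. In each iteration it mutates a uniformly chosen member of the population. The SEMO flips one random bit, and the GSEMO flips each bit independently with probability $1/n$. On $\mathrm{LF}'_\varepsilon$, an offspring with a new objective vector is added. Any other offspring replaces the individual with the same vector.

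Let $p$ be the probability that a mutation flips a given bit and no other. Then $p=1/n$ for the SEMO, and $1/(en)\le p=(1+o(1))/(en)$ for the GSEMO.

*Random sampling* draws independent uniform search points and keeps them all. Adding the waiting times for the individual levels gives the following bound.

**Lemma 5.** *Random sampling meets all levels in $[j..m-j]$ after at most $\sum_{k=j}^{m-j}2^m/\binom mk$ evaluations in expectation. For $j=0$, this is $(2+o(1))2^{n/2}$.*

## 3 General Growth Theorem

We run the (G)SEMO in continuous *time*, letting every individual reproduce at rate 1. This does not change the distribution of the sequence of populations. Let $P_t$ be the population at time $t$, let $N(t)$ count the iterations up to time $t$, and put $I(t)=\int_0^t|P_{t'}|\,dt'$. Between consecutive iterations, $I$ grows by independent exponential amounts of mean 1. By the strong law of large numbers, w.h.p.
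$$N(t)=(1+o(1))\,I(t)\quad\text{for all $t$ with } I(t)\ge n.\tag{1}$$

The *site* of an individual is the pair $(k,z)$ of its level and its suffix. The distribution of an offspring's site depends only on the parent's site. The *free process* is the run of the algorithm when all levels are declared inner. It keeps one individual per occupied site, and it agrees with the real run until an outer level is reached.

In *Richardson's model* on $\{0,1\}^m$, one vertex is occupied initially, and each occupied vertex occupies each vacant neighbor at rate 1.

**Theorem 6** ([FP93]). *W.h.p., Richardson's model has occupied all of $\{0,1\}^m$ at time $14.05$.*

We first record a crude bound on the early growth.

**Lemma 7.** *Fix $h$ suffix positions. Let $A_t\subseteq\{0,1\}^h$ be the set of patterns that the free process shows on these positions at time $t$. Then*
$$\Pr\big[|A_t|<\min\{2^{h/2},e^{hpt/4}\}\big]\le e^{-hpt/4}.$$

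*Proof.* By the edge-isoperimetric inequality [Har76], at least $|A|(h-\log_2|A|)$ edges leave any set $A\subseteq\{0,1\}^h$. So while $|A_t|\le2^{h/2}$, its size increases at rate at least $|A_t|hp/2$. Until then it dominates a Yule process of rate $hp/2$. The size of that process at time $t$ is geometric with parameter $e^{-hpt/2}$, which gives the claim. ∎

The next theorem shows that the inner levels fill quickly.

**Theorem 8.** *For the SEMO and the GSEMO on $\mathrm{LF}'_\varepsilon$, the following hold w.h.p.*

*(a) At time $16/p$, every inner level contains at least $1.2^m$ individuals.*

*(b) All inner sites are occupied after time $o(n\log n)$.*

*Proof.* W.h.p. the initial level $k_0$ is inner. Within an inner level, the occupied sites dominate Richardson's model run at rate $p$. By Theorem 6, a nonempty inner level is filled within time $15/p$, except with a probability of at most some $\zeta_n=o(1)$. We may assume $\zeta_n\ge1/n$.

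(a) Suppose level $k_0$ is full. For each suffix $z$, one-bit flips lead from $(k,z)$ to $(k+1,z)$ at rate $(m-k)p$, independently for different $z$. A sum of independent exponential variables with rates $p,2p,\dots,mp$ is distributed as the maximum of $m$ independent ones with rate $p$. Hence, with probability at least $(1-1/e)^m$, the suffix $z$ spreads to all inner levels above $k_0$ within time $1/p$. Since $2(1-1/e)>1.26$, a Chernoff bound shows that w.h.p. at least $1.2^m$ suffixes do so. The levels below $k_0$ are symmetric.

(b) After (a), wait for $\lceil2\ln n/\ln(1/\zeta_n)\rceil=o(\log n)$ periods of length $15/p$. Each inner level then remains unfilled with probability at most $n^{-2}$. A union bound finishes the proof. ∎

## 4 Runtime Bounds for Simple MOEAs

### 4.1 SEMO

The SEMO has to cross the outer levels one at a time, and each holds a single individual. This takes longer than filling all inner levels.

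**Theorem 9.** *Consider the SEMO on $\mathrm{LF}'_\varepsilon$. W.h.p., the first population that is an additive $\varepsilon$-approximation covers the whole Pareto front, and the runtime is $(\frac14+o(1))\,n^22^{n/2}\ln n$.*

*Proof.* By Theorem 8(a), w.h.p. the outer level $m-s+1$ is reached by time $16n+1$. From the moment it is reached, the highest occupied level contains exactly one individual, and only this individual can create a higher level. If its prefix has $j$ zeros, it does so at rate $j/n$.

The remaining time to level $m$ is therefore a sum of independent exponential variables. Its mean is $n\sum_{j=1}^{s-1}1/j$ and its variance is at most $2n^2$. By Chebyshev's inequality, level $m$ is first reached at time $(\frac12+o(1))n\ln n$ w.h.p. The same holds for level $0$.

The occupied levels always form an interval, so the first approximation appears at the later of these two times, say $t^*$. By Theorem 8(b), all inner sites are occupied from time $o(t^*)$ on. Hence $P_{t^*}$ covers $F^*$, and $I(t^*)=(1+o(1))\,t^*m2^m$. Now apply (1). ∎

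### 4.2 GSEMO: Reaching the Outer Levels

The GSEMO can jump across the outer levels, so we need finer estimates. This subsection shows that no outer level is reached by time $0.622n$. The next one shows that the population has $2^{0.49n}$ members by then.

For a level $k$, put
$$y=\frac{2k}m-1,\qquad u=\frac{1-y}4,\qquad \bar u=\frac{1+y}4,\qquad g=u\bar u\le\frac1{16}.$$
The numbers of zeros and ones flipped in the prefix are independent and asymptotically Poisson with means $u$ and $\bar u$. This holds uniformly in $k$, together with convergence of exponential moments.

**Lemma 10.** *W.h.p., the GSEMO has reached no outer level at time $0.622n$.*

*Proof.* We work with the free process. By symmetry, it suffices to treat the upper outer levels.

*Paths.* From each site $v=(k,z)$ draw *short* edges to $(k+1,z)$ and $(k-1,z)$, with rates $(m-k)p$ and $kp$. These account for one-bit flips in the prefix. For each $v'\ne v$, also draw a *long* edge, whose rate is the probability of mutating from $v$ to $v'$ in any other way. Give the edges independent exponential lengths with these rates. A site then becomes occupied at a time equal to its distance from the initial site $v_0$.

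Let $\Lambda=1.8$. An edge $\eta$ of rate $r_\eta$ gets weight $w_\eta=r_\eta/(r_\eta+\Lambda/e)$, which is the Laplace transform of its length at $\Lambda/e$. Let $w(\gamma)$ be the product of the weights along a path $\gamma$. By Markov's inequality, a self-avoiding path has length at most $t$ with probability at most $e^{\Lambda t/e}w(\gamma)$.

*A test function.* Define $a=a(y)$ by
$$2a=\begin{cases}0.9+0.2y^2&\text{if }|y|\le\frac12,\\ 0.914+0.144y^2&\text{if }|y|\ge\frac12,\end{cases}$$
and let $\bar a=g/a$. We claim that for all $y\in[-1,1]$,
$$a+\bar a+\tfrac12<\ln\big(2.8+\tfrac{63}{23}g\big).\tag{2}$$
On each of the two pieces, $a$ is a positive decreasing affine function of $g$. The left side minus the right side is therefore convex in $g$, and it suffices to check the endpoints.

| $g$ | $a$ | left side at most | right side at least |
|---|---|---|---|
| $0$ | $0.529$ | $1.02900$ | $1.02961$ |
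| $3/64$ | $0.475$ | $1.07369$ | $1.07445$ |
| $1/16$ | $0.45$ | $1.08889$ | $1.08896$ |

Using $\ln(1+x)\ge x-x^2/2$, the integrals of $\ln(2a)$ over $[0,\frac12]$ and $[\frac12,1]$ exceed $-0.04358$ and $-0.01442+0.013=-0.00142$, respectively. Hence
$$\int_0^1\ln\frac au\,dy>1+\ln2-0.045>1.648 .$$
Fix $y_1\in(0,1)$ such that the integral over $[0,y_1]$ still exceeds $1.648$. Call a site *terminal* if $y>y_1$. Let $\theta(y)=\ln(a/u)$ for $y\le y_1$, and $\theta(y)=\theta(y_1)$ otherwise. Put
$$\phi(v)=\exp\Big(\frac n4\int_0^y\theta\Big).$$
Terminal sites have $\phi\ge e^{0.412n}$, and w.h.p. $\phi(v_0)=e^{o(n)}$. As $\theta$ is bounded and Lipschitz, a level change by $j$ multiplies $\phi$ by $e^{j\theta(y)+O(j^2/n)}$, and always by at most $e^{O(|j|)}$. At non-terminal sites we have $ue^\theta=a$ and $\bar ue^{-\theta}=\bar a$.

To exploit that self-avoiding paths do not backtrack, we use the correction familiar from the weighted Ihara–Bass formula [WF09]. For a long edge $\eta=(v,v')$, let $\psi(\eta)=\phi(v')$. For a short edge $\eta=(v,v')$ with reverse short edge $\bar\eta$, let
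$$\psi(\eta)=\frac{\phi(v')-w_{\bar\eta}\phi(v)}{1-w_\eta w_{\bar\eta}},\qquad\text{so that}\qquad\psi(\eta)=\phi(v')-w_{\bar\eta}\psi(\bar\eta).\tag{3}$$
For non-terminal $v$, we have $w_{\bar\eta}\phi(v)/\phi(v')\le\max\{a,\bar a\}/\Lambda+o(1)<\frac12$. Thus $\psi(\eta)\ge\phi(v')/2$ for every edge leaving $v$.

*One step.* We show that every non-terminal site $v$ satisfies
$$\sum_{\eta\text{ leaving }v}w_\eta\,\frac{\psi(\eta)}{\phi(v)}\le1.\tag{4}$$
All estimates in this step hold up to a uniform $o(1)$. A mutation multiplies $\phi$ by $e^{a+\bar a-1/2}$ in expectation. Flipping no bit contributes $1/e$ to this expectation. Flipping just one zero and one one of the prefix contributes $g/e$, and the short edges contribute $(a+\bar a)/e$. Since $w_\eta\le er_\eta/\Lambda$, the long edges contribute at most
$$\frac1\Lambda\big(e^{a+\bar a+1/2}-1-g-a-\bar a\big)$$
to (4). With $w_+=u/(u+\Lambda)$ and $w_-=\bar u/(\bar u+\Lambda)$, the short edges contribute
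$$\frac{w_+e^\theta+w_-e^{-\theta}-2w_+w_-}{1-w_+w_-}=\frac1\Lambda\Big(a+\bar a-\frac{au+\bar a\bar u+2g}{\Lambda+1/2}\Big).$$
By the AM–GM inequality, $au+\bar a\bar u\ge2g$. The total is thus at most $(e^{a+\bar a+1/2}-1-\frac{63}{23}g)/\Lambda$. By (2) and compactness, this is below 1 by a constant, which proves (4).

*Conclusion.* Consider the paths from $v_0$ that stop at their first terminal site and never follow a short edge by its reverse. Give such a path the value $w(\gamma)\psi(\text{last edge})$. By (3) and (4), replacing an unfinished path by all its admissible one-edge extensions does not increase the total value. The finished paths therefore have total value at most $\phi(v_0)$, and so total weight at most $2\phi(v_0)e^{-0.412n}$.

Since $0.622\Lambda/e<0.4119$, a terminal site is occupied by time $0.622n$ with probability $o(1)$. All sites on upper outer levels are terminal. ∎

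### 4.3 GSEMO: Population Size and Runtime

Let $c(z)$ be the number of occupied sites with suffix $z$ in the free process. As $z$ spreads to further levels, it produces new suffixes faster. Our first lemma quantifies this spreading.

**Lemma 11.** *Let $K$ be a constant. In the free process of the GSEMO, $c(z)$ increases at rate at least $r:=0.215$ if $c(z)=1$, and at rate at least $r':=0.24$ if $2\le c(z)<K$.*

*Proof.* Up to $o(1)$, a mutation keeps the suffix and changes the level by $\pm j$ with probability $\rho_j=e^{-1/2}\Pr[|U-\bar U|=j]$. Here $U$ and $\bar U$ are independent Poisson variables with means $u$ and $\bar u$. From $g\le1/16$ we obtain
$$\sum_{j\ge1}\rho_j=e^{-1/2}-\frac1e\sum_{i\ge0}\frac{g^i}{i!^2}>0.2152,\qquad\rho_1=\frac1{2e}\sum_{i\ge0}\frac{g^i}{i!\,(i+1)!}<0.1898 .$$
For $j\ge2$, we have $\rho_j\le e^{-1/2}\Pr[U+\bar U\ge2]<0.06$. Fix a constant $j_0$ with $\sum_{j=1}^{j_0}\rho_j>0.2151$ on all levels.

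Split the levels occupied with suffix $z$ into groups by cutting at all gaps larger than $j_0$. A group has bounded diameter, so its members have the same jump probabilities up to $o(1)$. For each $j\le j_0$ and each direction, a jump by $j$ leaves the group from at least one member and lands on a vacant level. It does so from at least two members unless the group is an arithmetic progression with difference $j$.

Every group therefore contributes a rate of at least $0.2151-o(1)$. A group with at least two members is such a progression for at most one $j$, so it contributes at least $2\cdot0.2151-0.1898-o(1)>0.24$. ∎

**A branching process.** Fix constants $\delta\in(0,10^{-4}]$ and $K$, to be chosen below. Let $M=m-\lfloor\delta m\rfloor$ and $\pi_J=e^{-1/2}(\frac12-\delta)^J/J!$. The process lives on $\{0,1\}^M$ and starts with one particle at the origin.

- Each particle has its own counter $C$, a function of its age. It starts at 1, moves to 2 at rate $r$, and then increases at rate $r'$ until it reaches $K$.
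- Up to age $K$, and for each $J\in[1..K]$, a particle gives birth at rate $C\pi_J$ to a child carrying a uniformly random word from $[1..M]^J$. The child's position is obtained from the parent's by flipping the listed bits in turn.

The *word of a particle* is the concatenation of the words along its ancestral line. The *pruned process* deletes, in order of birth, each particle born at the position of an undeleted particle, together with its descendants.

Let $\lambda=0.579$, and define $W>0$ by
$$\sum_{J=1}^K\int_0^Ke^{-\lambda\Delta}\,W^J\pi_J\,E[C(\Delta)]\,d\Delta=1.\tag{5}$$
Our choice of $\delta$ and $K$ will ensure $W>1$. Let $(\Delta_i,J_i)$, $i\ge1$, be independent pairs whose density is the integrand of (5). Let $t_i$ and $L_i$ be the partial sums of the $\Delta_i$ and of the $J_i$, and put $\tau=E[\Delta_1]/E[J_1]$.

Multiplying the mean birth intensities along an ancestral line gives the usual many-to-one formula. The expected number of particles with word $\omega$ whose ancestral birth times and word lengths satisfy a condition $\mathcal E$ is
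$$(WM)^{-|\omega|}\sum_{\ell\ge0}E\big[e^{\lambda t_\ell};\ L_\ell=|\omega|,\ \mathcal E\big].\tag{6}$$

For $\beta\in[0,1]$, define
$$S(\beta)=\inf_{\sigma>0}\big(W\sigma-\beta\ln\sinh\sigma-(1-\beta)\ln\cosh\sigma\big).$$
As an infimum of increasing affine functions, $S$ is nondecreasing and concave, and $S(0)=0$. For $\beta>0$, the derivative in $\sigma$, multiplied by $\tanh\sigma$, is a concave function of $\tanh\sigma$ that is negative at 0 and positive at 1. The infimum is therefore attained at the unique $\sigma$ with
$$W=\beta\coth\sigma+(1-\beta)\tanh\sigma.\tag{7}$$
In the next two lemmas, $\beta\in(0,\frac12)$ and $\sigma$ are constants satisfying (7). We put $\xi=W\sigma$ and $l_0=n/\ln^2n$, and we let $z\in\{0,1\}^M$ have $\lfloor\beta M\rfloor$ ones.

**Lemma 12.** *There is a set $\mathcal W$ of words of length $(\xi+o(1))M$, all leading from the origin to $z$, with the following properties.*

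*(i) In each contiguous subword of length at most $l_0$, all letters are distinct.*

*(ii) In each contiguous subword of length $l\ge l_0$, at least $(1-o(1))\beta l/\xi$ letters occur an odd number of times.*

*(iii) $\sum_{\omega\in\mathcal W}(WM)^{-|\omega|}\ge e^{-S(\beta)M-o(n)}$.*

*Proof.* Give each of the $M$ bits an independent Poisson process of intensity $\sigma$ on $[0,1]$. Reading all points from left to right yields a word. A given word of length $L$ appears with probability $e^{-\sigma M}\sigma^L/L!$.

First condition on the word leading to $z$, an event of probability $e^{-\sigma M}(\sinh\sigma)^{|z|}(\cosh\sigma)^{M-|z|}$. The bits remain independent. In expectation, an interval of length $\alpha$ now contains $\alpha\xi M+O(1)$ points, and $f(\alpha)M+O(1)$ bits have an odd number of points in it, where
$$\begin{aligned}f(\alpha)&=\beta\,\frac{\sinh(\alpha\sigma)\cosh((1-\alpha)\sigma)}{\sinh\sigma}+(1-\beta)\,\frac{\sinh(\alpha\sigma)\sinh((1-\alpha)\sigma)}{\cosh\sigma}\\&=\frac12+\frac{\beta\sinh((2\alpha-1)\sigma)}{2\sinh\sigma}-\frac{(1-\beta)\cosh((2\alpha-1)\sigma)}{2\cosh\sigma}.\end{aligned}$$
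Since $\beta<\frac12$, we have $f\le\frac12$, and so $f''=4\sigma^2(f-\frac12)\le0$. With $f(0)=0$ and $f(1)=\beta$, this gives $f(\alpha)\ge\alpha\beta$.

Next condition on any two points of the same bit being more than $1/\ln n$ apart. This has probability $(1-O(1/\ln n))^M=e^{-o(n)}$ and preserves independence. If a bit has $i$ points, then given the location of one of them, the condition fails with probability at most $i^2/\ln n$. Both expectations above therefore change by only $O(\alpha n/\ln n)$.

Each bit now has at most $1+\ln n$ points. Apply Hoeffding's inequality to all intervals whose endpoints are multiples of $1/n$, and round the endpoints of other intervals. W.h.p., every interval of any length $\alpha$ then contains $(1+o(1))\alpha\xi M\pm O(n^{2/3})$ points and has at least $(1-o(1))\alpha\beta M-O(n^{2/3})$ bits with an odd count.

Let $\mathcal W$ consist of the words arising from such outcomes. They have the claimed length and satisfy (ii). A subword with a repeated letter spans an interval longer than $1/\ln n$ and so has more than $l_0$ letters, which gives (i). Finally,
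$$\sum_{\omega\in\mathcal W}\frac{\sigma^{|\omega|}}{|\omega|!}\ge e^{-o(n)}(\sinh\sigma)^{\beta M}(\cosh\sigma)^{(1-\beta)M}.$$
For $L=(\xi+o(1))M$, Stirling's formula gives $\sigma^L/L!=e^{W\sigma M+o(n)}(WM)^{-L}$. This proves (iii). ∎

The next proof counts particles none of whose ancestors was preceded at its position by another particle. This idea, and its combination with conditioned random walks, is due to Martinsson [Mar16, Mar18].

**Lemma 13.** *Suppose that $\Gamma:=\lambda\tau\xi-S(\beta)<0$. Then the pruned process occupies $z$ by time $\tau\xi M+o(n)$ with probability at least $e^{\Gamma M-o(n)}$.*

*Proof.* By (6), the expected number of particles born at position $x$ by time $t$ is at most $e^{\lambda t}G(x)$, where $G(x)$ is the sum of $(WM)^{-|\omega|}$ over all words leading to $x$. These words have exponential generating function $\sinh^{|x|}\cosh^{M-|x|}$, so
$$G(x)=WM\int_0^\infty e^{-WMb}(\sinh b)^{|x|}(\cosh b)^{M-|x|}\,db .$$
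The integrand is at most $b^{|x|}e^{-(W-1)Mb}$. Its $M$-th root is at most both $e^{-S(|x|/M)}$ and $e^{-(W-1)b}$. These two observations give
$$G(x)=O(1)\Big(\frac{|x|}{(W-1)M}\Big)^{|x|}\qquad\text{and}\qquad G(x)=O(n)\,e^{-MS(|x|/M)}.\tag{8}$$

Call a particle *good* if its word lies in $\mathcal W$ and $|t_i-\tau L_i|\le n^{2/3}$ along its ancestral line. By the renewal theorem, the sequence $(L_i)$ hits any given large integer with probability $\Omega(1)$. By Kolmogorov's inequality, the timing condition fails with probability $o(1)$. Hence (6) and Lemma 12(iii) show that the expected number of good particles is at least $e^{\Gamma M-o(n)}$. All of them are born at $z$ by time $\tau\xi M+o(n)$.

Condition on a good ancestral line, with positions $X_0,\dots,X_\ell$, and on its counters. The positions are distinct by Lemma 12(i) and (ii). By the Mecke formula, the other children of the particles on the line form Poisson processes with intensities at most $K\pi_J$. Each of these side children starts an independent copy of the branching process.

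A *competitor* is a particle off the line that is born at some $X_j$ before time $t_j$. It must branch off at an index $i<j$. Since $E[C]\ge1$, the expected number of competitors is at most
$$K\sum_{i<j}e^{\lambda(t_j-t_i)}\,G(X_i\oplus X_j).\tag{9}$$
Fix $i$ and write $l=L_j-L_i$. Different $j$ give different $l$.

- If $l\le l_0$, then $|X_i\oplus X_j|=l$ and $t_j-t_i\le Kl$. By the first bound in (8), the term is at most $(O(l/n))^l$. These terms sum to $O(1/n)$.
- If $l>l_0$, then Lemma 12(ii) and the concavity of $S$ give $MS(|X_i\oplus X_j|/M)\ge(1-o(1))\,lS(\beta)/\xi$. Also $t_j-t_i=(\tau+o(1))l$. By the second bound in (8), the term is $O(n)e^{(\Gamma/\xi+o(1))l}=n^{-\omega(1)}$.

As there are $O(n)$ values of $i$, the sum (9) is $O(1)$. The number of side children whose subtree contains a competitor is Poisson with mean at most (9). So with probability $\Omega(1)$ there is no competitor, and then the whole line survives the pruning.

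The expected number of surviving good particles is therefore at least $e^{\Gamma M-o(n)}$. At most one particle survives at $z$, so this expectation is a lower bound on the probability in question. ∎

We now amplify this probability by independent attempts in disjoint subcubes, a standard device for percolation on the hypercube (see [Mar16]).

**Lemma 14.** *W.h.p., the free process of the GSEMO contains at least $2^{0.49n}$ different suffixes at time $0.622n$.*

*Proof.* *Choice of constants.* As $K\to\infty$, the integral $\int_0^Ke^{-\lambda\Delta}E[C(\Delta)]\,d\Delta$ tends to
$$\hat C(\lambda)=\frac1\lambda\Big(1+\frac r{r+\lambda}\sum_{i\ge0}\Big(\frac{r'}{r'+\lambda}\Big)^i\Big)=\frac{\lambda^2+2r\lambda+rr'}{\lambda^2(\lambda+r)}\approx2.38864,$$
and $E[\Delta_1]$ tends to $-\hat C'(\lambda)/\hat C(\lambda)\approx2.21608$. If also $\delta\to0$, then (5) becomes $\hat C(\lambda)e^{-1/2}(e^{W/2}-1)=1$. In this limit,
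$$W\approx1.04973,\qquad\tau W=2(1-e^{-W/2})\,E[\Delta_1]\approx1.80994 .$$
With $q=\tanh\sigma$, equation (7) and the definition of $\Gamma$ read
$$\beta=\frac{q(W-q)}{1-q^2},\qquad\Gamma=(\lambda\tau-1)W\sigma+\beta\ln q-\tfrac12\ln(1-q^2).$$
Both $\beta$ and $\sigma$ increase with $q$. The limiting values at two points are as follows.

| $q$ | $\sigma$ | $\beta$ | $\Gamma$ | $\tau\xi/2$ |
|---|---|---|---|---|
| $0.594$ | $0.68382$ | $0.4183$ | $-0.0015$ | $0.61884$ |
| $0.596$ | $0.68692$ | $0.4194$ | $+0.0011$ | $0.62164$ |

By continuity, we can fix $\delta\le10^{-4}$ and $K$ such that $W>1$, the function $\Gamma$ changes sign on $q\in[0.594,0.596]$, and throughout this interval $0.418<\beta<\frac12$ and $\tau\xi/2<0.6217$.

Call the first $\lfloor\delta m\rfloor$ bits of a suffix its *label*. By Lemma 7, there is a constant $\kappa=\kappa(\delta)>0$ such that w.h.p. at least $e^{\kappa n}$ labels are present at time $\delta n$. Now choose $q$ in the above interval with $-\kappa<\Gamma<0$.

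*Coupling.* Standard bit mutation is equivalent to flipping each bit a Poisson number of times with mean $\nu$, where $e^{-2\nu}=1-2/n$. Consider the event that no label bit is flipped and exactly $J$ flips occur among the other $M$ suffix bits. For $J\in[1..K]$, its probability is $e^{-m\nu}(M\nu)^J/J!\ge\pi_J$. Given this event, the $J$ flips are independent and uniform.

For each label present at time $\delta n$, pick one suffix with this label and start an independent pruned process there. We maintain the invariant that a particle with counter $C$ sits at a suffix $z$ with $c(z)\ge C$. Only two kinds of transition can violate it: a counter increment when $C=c(z)$, and a birth at a suffix with $c(z)=0$. By Lemma 11 and the previous paragraph, in both cases $c(z)$ increases at no smaller a rate. Different labels involve disjoint sets of suffixes, so all the pruned processes can be coupled with the free process simultaneously.

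*Counting.* For each label, let $Z\in[0,1]$ be the fraction of positions at distance $\lfloor\beta M\rfloor$ from the start that the pruned process occupies within time $\tau\xi M+o(n)$. These variables are independent. By Lemma 13, their sum has expectation at least $e^{\kappa n-\kappa M-o(n)}\to\infty$. By Chebyshev's inequality, the sum is at least 1 w.h.p.

The binary entropy satisfies $H_2(0.418)>0.9805$. The number of suffixes present is therefore at least
$$\binom M{\lfloor\beta M\rfloor}\ge2^{0.9805M-o(n)}\ge2^{0.49n}.$$
The total time is $\delta n+\tau\xi M+o(n)\le0.6218n+o(n)<0.622n$. ∎

Combining the two estimates gives our main result for the GSEMO.

**Theorem 15.** *Consider the GSEMO on $\mathrm{LF}'_\varepsilon$. W.h.p., the population has at least $2^{0.49n}$ members before it becomes an additive $\varepsilon$-approximation, and the runtime $T$ satisfies*
$$2^{0.49n}\le T=O(n^22^{n/2}).$$

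*Proof.* By Lemma 10, w.h.p. the run agrees with the free process up to time $0.622n$ and has no approximation yet. Lemma 14 then gives both lower bounds.

By Theorem 8(a), w.h.p. the levels $s$ and $m-s$ each hold at least $1.2^m$ individuals at time $16en$. Each of these individuals mutates into a given outer level on its side with probability at least $n^{-s}/e=e^{-o(n)}$. So w.h.p. all levels are met at time $16en+1$. By (1), $T=O(n|F^*|)$. ∎

### 4.4 Coarser Approximations

A single random search point has additive error about $n\varepsilon/2$. We finally determine the cost of improving on this by a given amount.

**Theorem 16.** *Let $d=\omega(\sqrt n)$ be such that $j=n/4-d$ is a non-negative integer. W.h.p., the SEMO and the GSEMO need $2^{\Theta(d)}$ evaluations to compute an additive $(n/2-2d+1)\varepsilon$-approximation of $\mathrm{LF}'_\varepsilon$. Random sampling needs at most $n^22^{8d^2/n}$ evaluations in expectation.*

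*Proof.* The required accuracy is $(2j+1)\varepsilon$. On level $k$, the two objectives divided by $\varepsilon$ lie in $[2k,2k+1)$ and $[n-2k,n-2k+1)$. It is therefore sufficient to meet all levels in $[j..m-j]$. To approximate the vector $(n\varepsilon,0)$, it is necessary to reach a level of at least $m-j=n/4+d$.

The claim on random sampling follows from Lemma 5, the estimate $\binom mj\ge2^{mH_2(j/m)}/(m+1)$, and the inequality $H_2(\frac12-x)\ge1-4x^2$.

For the lower bound, note that w.h.p. the initial level satisfies $|k_0-n/4|\le d/4$. In the free process, give an individual on level $k$ the weight $2^{|k-k_0|}$. A mutation multiplies the weight by at most $e$ in expectation, so the expected total weight at time $t$ is at most $e^{3t}$. At time $t=d/20$, some level with $|k-k_0|\ge d/4$ is thus occupied with probability at most $e^{0.15d}2^{-d/4}=o(1)$. Otherwise only inner levels have been reached and there is no approximation yet. By Lemma 7 with $h=m$, the population at this time has size $2^{\Omega(d)}$ w.h.p.

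For $d>n/8$, the upper bound follows from Theorems 9 and 15. For $d\le n/8$, the initial suffix spreads to all levels in $[j..m-j]$ through at most $2d$ one-bit steps, each of rate at least $pn/8=\Omega(1)$. W.h.p. this takes time $O(d)$. Since $E[N(t)]\le e^t$, Markov's inequality bounds the number of evaluations by $2^{O(d)}$ w.h.p. ∎

For $d=\Theta(\sqrt{n\log n})$, random sampling thus succeeds in expected polynomial time, while both MOEAs need $2^{\Theta(\sqrt{n\log n})}$ evaluations. If $d/n$ is a sufficiently small constant, they are slower than random sampling by a factor of $2^{\Omega(n)}$.

## 5 Conclusion and Discussion

On LargeFront, settling for an additive $\varepsilon$-approximation saves the SEMO no evaluations at all. The GSEMO still has to collect $2^{0.49n}$ of the $2^{n/2+o(n)}$ points of the front. The advantage of the popular MOEAs found in [LZZD25] is therefore exponential in $n$, and we have located its exponent within two percent. For coarse approximations, the simple MOEAs lose even to random sampling, because their population grows exponentially while it advances along the front only at bounded speed.

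We have not determined the exact exponent for the GSEMO. In particular, our bounds do not decide whether it beats random sampling at accuracy $\varepsilon$. They show only that any such gain is at most a factor of $O(2^{0.01n})$.

## References

[DKO25] Benjamin Doerr, Martin S. Krejca, and Andre Opris. Tight runtime guarantees from understanding the population dynamics of the GSEMO multi-objective evolutionary algorithm. In *IJCAI 2025*, pages 8876–8884, 2025.

[FP93] James Allen Fill and Robin Pemantle. Percolation, first-passage percolation and covering times for Richardson's model on the $n$-cube. *Annals of Applied Probability*, 3:593–629, 1993.

[Gie03] Oliver Giel. Expected runtimes of a simple multi-objective evolutionary algorithm. In *CEC 2003*, pages 1918–1925. IEEE, 2003.

[Har76] Sergiu Hart. A note on the edges of the $n$-cube. *Discrete Mathematics*, 14:157–163, 1976.

[HN09] Christian Horoba and Frank Neumann. Additive approximations of Pareto-optimal sets by evolutionary multi-objective algorithms. In *FOGA 2009*, pages 79–86. ACM, 2009.

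[LTDZ02] Marco Laumanns, Lothar Thiele, Kalyanmoy Deb, and Eckart Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation*, 10:263–282, 2002.

[LTZ04] Marco Laumanns, Lothar Thiele, and Eckart Zitzler. Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. *IEEE Transactions on Evolutionary Computation*, 8:170–182, 2004.

[LZZD25] Mingfeng Li, Qiang Zhang, Weijie Zheng, and Benjamin Doerr. Why popular MOEAs are popular: Proven advantages in approximating the Pareto front. In *NeurIPS 2025*, 2025.

[Mar16] Anders Martinsson. Unoriented first-passage percolation on the $n$-cube. *Annals of Applied Probability*, 26, 2016. arXiv:1402.2928.

[Mar18] Anders Martinsson. First-passage percolation on Cartesian power graphs. *Annals of Probability*, 46, 2018. arXiv:1506.08564.

[TZD26] Jialin Tu, Weijie Zheng, and Benjamin Doerr. Proven approximation guarantees for the MOEA/D multi-objective optimizer. arXiv:2612.13169, 2026.

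[WF09] Yusuke Watanabe and Kenji Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In *NIPS 2009*, 2009.
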